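# Identifiability of Possibly Non-Invertible SVARMA Models: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short, self-contained proof of the identifiability theorem of Funovits (2020) for possibly non-invertible structural vector autoregressive moving average (SVARMA) models with independent non-Gaussian shocks. The original argument rests on two uniqueness theorems for linear processes, one for identically distributed shocks and one for shocks with non-zero higher cumulants. We replace both by a single elementary inequality for characteristic functions, which requires only finite variances and allows the shocks to have different distributions. The original statement needs a qualification when some shock has no effect on impact: a bivariate example shows that the dates of the shocks may then be unidentified, even for given Wiener-Hopf partial indices. We prove that this is the only way in which the statement can fail.

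**Keywords:** Non-invertibility, non-Gaussianity, identifiability, characteristic functions, Wiener-Hopf factorisation

**JEL classification:** C32, C51

## 1 Introduction

An impulse response function can be learned from data only if it is determined by the distribution of the observed series. Autocovariances do not suffice for this. They leave open a rotation of the shocks, and they do not tell on which side of the unit circle the moving average (MA) zeros lie. The second ambiguity matters when agents observe more than the econometrician does (Hansen and Sargent, 1991).

Funovits (2020) parametrises SVARMA models through the Wiener-Hopf factorisation (WHF) of the MA polynomial. His central result, Theorem 2, states that independent non-Gaussian shocks identify the parameters up to a signed permutation. The shocks are assumed either to be identically distributed, or to have a non-zero cumulant of order at least three together with enough moments. The probabilistic part of the proof is quoted from Chan and Ho (2004). Here we prove the result from first principles.

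The idea is visible in a scalar example. Let $y_t=\xi_t+2\xi_{t-1}$, where $(\xi_t)$ is i.i.d. and non-Gaussian with mean zero and unit variance. The same process can be written as $y_t=2\eta_t+\eta_{t-1}$ with a white noise $(\eta_t)$. Each of the two noises is an infinite linear combination of the other, with squared weights summing to one. Such a combination of *independent* variables should be strictly closer to the Gaussian law than its ingredients. If $(\eta_t)$ were also i.i.d., each noise would therefore be strictly closer to the Gaussian law than the other. What is needed is a distance for which the strict inequality is easy to prove. We use

$$
D(X)=\max_{u\neq0}\frac{\left|\varphi_X(u)-e^{-u^2/2}\right|}{u^2+u^4},\tag{1}
$$

where $\varphi_X$ is the characteristic function of $X$. Strictness then comes down to $w^4<w^2$ for $0<|w|<1$.

Two strands of earlier work are closely related. The first concerns linear processes. Chan and Ho (2004) and Chan, Ho and Tong (2006) extend univariate results of Findley (1986) and Cheng (1992), which draw on the characterisation theorems in Kagan, Linnik and Rao (1973). The two distributional assumptions are handled by separate theorems, the second by means of higher order spectra; see the account in Funovits (2020, Section 3.2). Gouriéroux, Monfort and Renne (2020) rely on the same results. Velasco (2023) argues directly with spectra of orders three and four. He needs less than full independence, but requires non-vanishing cumulants of those orders. Our proof uses neither characterisation theorems nor higher moments, and it treats both assumptions at once.

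The second strand concerns contrast functions for deconvolution and independent component analysis. The principle that mixing moves a distribution towards the Gaussian is the basis of Donoho (1981), and summing a contrast over the components is standard since Comon (1994). For static mixtures of finitely many sources there are also direct identifiability proofs (Theis, 2004; Forré, 2026). Closest to our argument are Laplante, Ambroise and Humbert (2026) and Jha, Besserve and Buchholz (2026). They identify finite static mixtures under second moments by summing squared Wasserstein distances to the Gaussian. Their strict inequality goes back to Johnson and Samworth (2005) and requires an analysis of optimal couplings. We use the same summation, but with (1) there is no equality case to analyse, and infinitely many summands cost nothing. With denominator $u^2$, (1) is a Fourier metric of the type introduced by Gabetta, Toscani and Wennberg (1995), whose non-strict subadditivity is well known. Our contribution to this step is the added term $u^4$, which we have not seen used for this purpose.

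One correction to the original statement is necessary. It admits shocks that affect no variable on impact. One may then be able to advance one shock and postpone another without changing any integer parameter of the model, and Example 1 shows that the statement is false in such a case. Theorem 1 proves the asserted conclusion whenever no such re-dating occurs and gives simple conditions that exclude it. Corollary 1 shows that this covers exactly the parameter values at which the original statement is true. We refer throughout to the arXiv text that admits a singular zero-lag MA coefficient, and make no claim about the journal version (Funovits, 2024).

Section 2 sets out the model and proves two algebraic uniqueness lemmas. Section 3 contains the inequality, the identifiability theorem and the counterexample. Section 4 concludes.

The symbol $z$ stands both for a complex number and for the lag operator. A prime denotes transposition. A signed permutation matrix has exactly one non-zero entry, equal to $\pm1$, in each row and column. A random variable is *standardised* if it has mean zero and variance one. Infinite sums of random variables converge in mean square.

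## 2 Model

Call an $n$-dimensional process $(\xi_t)_{t\in\mathbb Z}$ a *standard noise* if the scalar variables $\xi_{j,t}$ are standardised and mutually independent, and the law of $\xi_{j,t}$ does not depend on $t$. A system of orders $(p,q)$ is given by

$$
a(z)y_t=b(z)B\varepsilon_t,\qquad \varepsilon_t=\Sigma\xi_t,\tag{2}
$$

where $a(z)=I_n-a_1z-\dots-a_pz^p$ and $b(z)=b_0+\dots+b_qz^q$. All matrices are real and $n\times n$. The matrix $B$ is non-singular, $\Sigma$ is diagonal with positive diagonal, and $(\xi_t)$ is a standard noise. As in Funovits (2020), we impose the following conditions.

- **(M1)** $\det a(z)\ne0$ for $|z|\le1$, and $\det b(z)\neq0$ for $|z|=1$.
- **(M2)** $a$ and $b$ are left-coprime, that is, $(a(z),b(z))$ has rank $n$ for every $z\in\mathbb C$.
- **(M3)** $(a_p,b_q)$ has rank $n$. If $p=0$, we read $a_0=-I_n$.

The matrix $b_0$ may be singular. Put

$$
c(z)=b(z)B\Sigma,\qquad k(z)=a(z)^{-1}c(z).
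$$

By (M1), the transfer function $k$ and its inverse have Laurent expansions around the unit circle with real, geometrically decaying coefficients. The stationary solution of (2) is $y_t=k(z)\xi_t$, and $\xi_t=k(z)^{-1}y_t$.

Let $N$ be the number of zeros of $\det b$ in the open unit disc, counted with multiplicity. The function $k$ is holomorphic in the disc, and $\det k$ also has $N$ zeros there. The *delay* $d_j\geq0$ of shock $j$ is the order to which column $j$ of $k$ vanishes at $z=0$. Thus $d_j=0$ exactly when column $j$ of $b_0B$ is non-zero.

### 2.1 Uniqueness of the AR and MA Polynomials

The following lemma is classical (Hannan, 1969). We include its proof for completeness.

**Lemma 1.** *Let $a,\tilde a,c,\tilde c$ be $n\times n$ polynomial matrices with $a(0)=\tilde a(0)=I_n$ and $a^{-1}c=\tilde a^{-1}\tilde c$. Let $a$ and $c$ be left-coprime, and let $a,\tilde a$ have degree at most $p$. Suppose either that $a_p$ is non-singular, or that $c,\tilde c$ have degree at most $q$ and $(a_p,c_q)$ has rank $n$. Then $\tilde a=a$ and $\tilde c=c$.*

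*Proof.* The rational matrix $v=\tilde aa^{-1}$ satisfies $v\cdot(a,c)=(\tilde a,\tilde c)$. At any $z_0\in\mathbb C$, some $n$ columns of $(a,c)$ form a matrix that is non-singular at $z_0$. Solving for $v$ from these columns shows that $v$ has no pole at $z_0$. So $v$ is a polynomial.

Suppose that $v$ has degree $\ell>0$, with leading coefficient $v_\ell\ne0$. The coefficient of $z^{p+\ell}$ in $va=\tilde a$ gives $v_\ell a_p=0$. Under the second hypothesis we also get $v_\ell c_q=0$. In either case the rank condition forces $v_\ell=0$, a contradiction. Hence $v=v(0)=I_n$. ∎

### 2.2 The Wiener-Hopf Parametrisation and its Uniqueness

In the parametrisation of Funovits (2020), the MA polynomial is specified as

$$
b(z)=b_+(z)\,s(z)\,b_-(z),\qquad s(z)=\operatorname{diag}\left(z^{\kappa+1}I_r,\;z^{\kappa}I_{n-r}\right),\qquad 0\le r<n .
$$

Here $b_+$ is a polynomial in $z$ that is non-singular for $|z|\le1$, and $b_-$ is a polynomial in $z^{-1}$ that is non-singular for $1\le|z|\le\infty$. These factors are called $p(z)$ and $f(z)$ there. The exponents in $s$ are the *partial indices*. With $b_+$ partitioned conformably with $s$, the factors are normalised as follows.

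- **(W1)** $b_{+,11}(0)=I_r$, $b_{+,22}(0)=I_{n-r}$, and $z^2$ divides $b_{+,12}(z)$. For $r=0$ this means $b_+(0)=I_n$.
- **(W2)** Either $b_-(\infty)=I_n$ or $b_0=I_n$. The same alternative is used for all systems in the model.

Both $\det b_+$ and $\det b_-$ have winding number zero along the unit circle, so the argument principle gives $N=n\kappa+r$. Fixing the partial indices is therefore the same as fixing $N$.

The next proof is the usual Liouville argument for such factorisations (Clancey and Gohberg, 1981). Conjugating by $s$, as in the Birkhoff decomposition (Pressley and Segal, 1986, Chapter 8), makes it unnecessary to classify all WHFs of $b$.

**Lemma 2.** *Let $b$ and $\tilde b$ be parametrised as above, and let $\tilde b=bC$ for a constant non-singular matrix $C$. Then $C=I_n$ and $(\tilde b_+,\tilde s,\tilde b_-)=(b_+,s,b_-)$.*

*Proof.* Since $\tilde N=N$, we have $\tilde s=s$. By (W1),

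$$
g=s^{-1}b_+s=\begin{pmatrix}b_{+,11}&z^{-1}b_{+,12}\\ z\,b_{+,21}&b_{+,22}\end{pmatrix}
$$

is a polynomial with $g(0)=I_n$ and $\det g=\det b_+$. Define $\tilde g$ likewise. From $s\tilde g\tilde b_-=sgb_-C$ we obtain

$$
g^{-1}\tilde g=b_-C\,\tilde b_-^{-1}.
$$

The left side has no pole in $|z|\le1$, and the right side has none in $1\le|z|\le\infty$. This rational matrix is therefore constant, and its value at zero is $I_n$. Hence $\tilde b_+=b_+$ and $\tilde b_-=b_-C$. Finally, (W2) gives $C=I_n$: evaluate either $\tilde b_-=b_-C$ at infinity or $\tilde b=bC$ at zero. ∎

## 3 Identifiability Analysis

Two systems are *observationally equivalent* if their stationary solutions have the same law as processes. We mark all objects of the second system with a tilde. A system is *identifiable up to signed permutation* in a given model if every observationally equivalent system in that model satisfies

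$$
\tilde a=a,\qquad(\tilde b_+,\tilde s,\tilde b_-)=(b_+,s,b_-),\qquad\tilde B\tilde\Sigma=B\Sigma Q\tag{3}
$$

for some signed permutation matrix $Q$.

### 3.1 What Second Moments Determine

Take two observationally equivalent systems, and define $\eta_t=\tilde k(z)^{-1}y_t$ on the probability space of the first. The process $(\eta_t)$ has the same law as $(\tilde k(z)^{-1}\tilde y_t)=(\tilde\xi_t)$, so it is a standard noise. Write

$$
U(z)=\tilde k(z)^{-1}k(z)=\sum_{h\in\mathbb Z}U_hz^h .
$$

Then $\eta_t=U(z)\xi_t$ and $\xi_t=U(z)^{-1}\eta_t$. The variables $\eta_{i,t}$ are orthonormal, so the coefficient of $\eta_{t+h}$ in the second expansion is $\mathbb E(\xi_t\eta_{t+h}')=U_h'$. Consequently,

$$
\eta_{i,t}=\sum_{j,h}U_{h,ij}\,\xi_{j,t-h},\qquad \xi_{j,t}=\sum_{i,h}U_{h,ij}\,\eta_{i,t+h}.\tag{4}
$$

Taking variances gives

$$
\sum_{j,h}U_{h,ij}^2=1\quad\text{for every }i,\qquad\sum_{i,h}U_{h,ij}^2=1\quad\text{for every }j.\tag{5}
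$$

### 3.2 Identifiability using Non-Gaussianity

We need one distributional assumption. It is implied by each of Assumptions 1 and 2 in Funovits (2020), and we impose it on the first system only.

**Assumption A.** No component of $\xi_t$ is Gaussian.

We first check that (1) is well defined for a standardised $X$. The ratio in (1) is continuous for $u\ne0$ and tends to zero as $|u|\to\infty$. It also tends to zero as $u\to0$, because both characteristic functions equal $1-u^2/2+o(u^2)$. The maximum is therefore attained at some $u\neq0$. Both characteristic functions are within $u^2/2$ of one, so $D(X)\le1$. Finally, $D(X)=0$ if and only if $X$ is Gaussian.

**Lemma 3.** *Let $(X_\nu)$ be a countable family of independent standardised variables, and let $S=\sum_\nu w_\nu X_\nu$ with real weights satisfying $\sum_\nu w_\nu^2=1$. Then*

$$
D(S)\le\sum_\nu w_\nu^2D(X_\nu).
$$

*The inequality is strict if some non-Gaussian $X_\nu$ has $0<|w_\nu|<1$.*

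*Proof.* For complex numbers of modulus at most one, telescoping gives $|\prod\alpha_\nu-\prod\beta_\nu|\le\sum|\alpha_\nu-\beta_\nu|$. The bound passes to convergent infinite products. Choose $u\neq0$ at which the maximum defining $D(S)$ is attained. Then

$$
\begin{aligned}
(u^2+u^4)\,D(S)&=\Big|\prod_\nu\varphi_{X_\nu}(w_\nu u)-\prod_\nu e^{-w_\nu^2u^2/2}\Big|\\
&\le\sum_\nu\left(w_\nu^2u^2+w_\nu^4u^4\right)D(X_\nu)\\
&\le(u^2+u^4)\sum_\nu w_\nu^2D(X_\nu).
\end{aligned}
$$

The sums are finite, and the last step is strict if $D(X_\nu)>0$ and $w_\nu^4<w_\nu^2$ for some $\nu$. ∎

**Proposition 1.** *Let two standard noises be related by (4), and let $(\xi_t)$ satisfy Assumption A. Then every row and every column of $U(z)$ has exactly one non-zero entry, and this entry has the form $\pm z^h$.*

*Proof.* Apply Lemma 3 to the first expansion in (4), sum over $i$, and use (5):

$$
\sum_iD(\eta_{i,0})\le\sum_{i,j,h}U_{h,ij}^2\,D(\xi_{j,0})=\sum_jD(\xi_{j,0}).
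$$

The second expansion in (4) gives the reverse inequality between the two outer sums in the same way. Hence Lemma 3 holds with equality for every $\eta_{i,0}$. No $\xi_{j,t}$ is Gaussian, so every $U_{h,ij}$ belongs to $\{0,1,-1\}$. The claim now follows from (5). ∎

For $m\in\mathbb Z^n$, write $\Delta_m(z)=\operatorname{diag}(z^{m_1},\dots,z^{m_n})$. Multiplying $k$ on the right by $\Delta_m$ changes the date assigned to shock $j$ by $m_j$ periods.

**Theorem 1.** *Let two systems of orders $(p,q)$ be observationally equivalent, and let the first satisfy Assumption A.*

*(i) There are a signed permutation matrix $Q$ and a vector $m\in\mathbb Z^n$ such that*

$$
\tilde k=k\,\Delta_mQ,\qquad m_j\ge-d_j\ \text{ for all }j,\qquad\sum_jm_j=\tilde N-N.\tag{6}
$$

*Moreover, $\tilde\xi_t$ has the law of $Q'\xi_t$.*

*(ii) The two systems agree up to signed permutation, in the sense of (3), if and only if $m=0$.*

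*(iii) Each of the following conditions implies $m=0$, and hence (3).*

- *(a) The partial indices agree, and $b_0B$ has no zero column.*
- *(b) The partial indices agree, $a_p$ is non-singular, and $b_qB$ has no zero column.*
- *(c) Neither $b_0B$ nor $\tilde b_0\tilde B$ has a zero column.*

*Proof.* (i) By Proposition 1, $U=Q'\Delta_m^{-1}$ for some $Q$ and $m$. Thus $\tilde k=kU^{-1}=k\Delta_mQ$, and $\eta_t=Q'(\xi_{1,t+m_1},\dots,\xi_{n,t+m_n})'$ has the law of $Q'\xi_t$. Column $j$ of $k\Delta_m$ is, up to sign, a column of $\tilde k$. So $d_j+m_j$ is one of the delays of the second system, and in particular it is non-negative. Counting the zeros of $\det\tilde k=\pm z^{m_1+\dots+m_n}\det k$ in the unit disc gives the last identity in (6).

(ii) If $m=0$, then $\tilde a^{-1}\tilde c=a^{-1}cQ$. By (M2) and (M3), Lemma 1 applies with $cQ$ in place of $c$, and yields $\tilde a=a$ and $\tilde c=cQ$. The latter says that $\tilde b=bC$ with $C=B\Sigma Q(\tilde B\tilde\Sigma)^{-1}$, so Lemma 2 gives (3). Conversely, (3) makes $k^{-1}\tilde k=\Delta_mQ$ constant, so $m=0$.

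(iii) In case (a), all $d_j$ vanish. By (6), the $m_j$ are non-negative and sum to zero. In case (c), both $d_j$ and $d_j+m_j$ vanish for every $j$.

In case (b), the Laurent polynomial $c\Delta_mQ=a\tilde k$ has no pole at zero and is therefore a polynomial. It is left-coprime with $a$: use $a(0)=I_n$ at zero and (M2) elsewhere. Since $a_p$ is non-singular, Lemma 1 gives $\tilde c=c\Delta_mQ$. Column $j$ of $c\Delta_m$ has degree $q+m_j$, whereas $\tilde c$ has degree at most $q$. So the $m_j$ are non-positive, and by (6) they sum to zero. ∎

Under the normalisation $b_0=I_n$, case (c) always applies. Identifiability then holds without exception, and the partial indices are identified as well. Under the normalisation $b_-(\infty)=I_n$, case (a) allows a singular $b_0$, and case (b) allows delayed shocks. Neither places an additional restriction on the competing system. All remaining systems are covered by the following criterion.

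**Corollary 1.** *Consider the model with given orders and partial indices. A system satisfying Assumption A fails to be identifiable up to signed permutation if and only if $k\Delta_m$ is a transfer function of the model for one of the finitely many $m\ne0$ with $m_j\ge-d_j$ and $\sum_jm_j=0$.*

*Proof.* If identifiability fails, Theorem 1 provides such an $m$ with $k\Delta_mQ$ in the model. The factor $Q$ can be removed by changing $\tilde B$. Conversely, suppose that $k\Delta_m$ is in the model. Drive it with the noise $\Delta_m(z)^{-1}\xi_t$, which has the same law as $(\xi_t)$. The output is $(y_t)$, and (3) fails because $\Delta_m$ is not constant. ∎

### 3.3 The Static Problem: Order, Sign and Scale

It remains to separate $B$ from $\Sigma$ in (3), which is a matter of convention. If the columns of $B$ and $\tilde B$ have unit length, then comparing column lengths in $\tilde B\tilde\Sigma=(BQ)(Q'\Sigma Q)$ gives $\tilde\Sigma=Q'\Sigma Q$ and $\tilde B=BQ$.

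Suppose instead that a rule selects one matrix from each class of matrices that differ only in the order and the non-zero scaling of their columns, as in Lanne, Meitz and Saikkonen (2017). By (3), $B$ and $\tilde B$ lie in the same class, so $\tilde B=B$. Then $Q=\Sigma^{-1}\tilde\Sigma$ is a signed permutation matrix with positive diagonal. Hence $Q=I_n$ and $\tilde\Sigma=\Sigma$.

### 3.4 Delayed Shocks: A Counterexample

The proof of Theorem 2 in Funovits (2020) excludes positive and negative powers of $z$ by separate arguments. Shifts of a single sign are indeed impossible for given partial indices, by (6). Shifts of opposite signs, however, can offset each other.

**Example 1.** Let $n=2$, $p=q=1$, $a(z)=(1-z/2)I_2$ and $B=\Sigma=I_2$. Let all $\xi_{j,t}$ have the standardised Laplace law, which satisfies both distributional assumptions of Funovits (2020). For $\delta=\pm1$, put

$$
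b^{(\delta)}(z)=\begin{pmatrix}1&0\\ \delta/2&1\end{pmatrix}\begin{pmatrix}z&0\\0&1\end{pmatrix}\begin{pmatrix}1&-\delta z^{-1}\\0&1\end{pmatrix}=\begin{pmatrix}z&-\delta\\ \delta z/2&1/2\end{pmatrix}.
$$

Both factorisations satisfy (W1) and $b_-(\infty)=I_2$, and both have partial indices $(1,0)$. Conditions (M1)–(M3) hold because $\det b^{(\delta)}(z)=z$, the matrix $a(z)$ is singular only at $z=2$, and $a_1=I_2/2$. Direct multiplication shows that

$$
b^{(-1)}(z)=b^{(1)}(z)\begin{pmatrix}0&z^{-1}\\-z&0\end{pmatrix}.
$$

The last matrix maps $\xi_t$ to $(\xi_{2,t+1},-\xi_{1,t-1})'$, and this process has the same law as $(\xi_t)$. The two systems are therefore observationally equivalent, with $m=(-1,1)$.

The only non-zero column of the impact matrix is $(-1,1/2)'$ in one system and $(1,1/2)'$ in the other. No signed permutation of the shocks reconciles them.

### 3.5 Further Remarks

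**Remark 1.** The exceptional systems in Corollary 1 have $\det b_0=0$. Under the normalisation $b_-(\infty)=I_n$, we have $\det b_0=\det\big((sb_-)(0)\big)$. A row of $(sb_-)(0)$ consists of free parameters if its partial index is positive, and equals the corresponding row of $I_n$ otherwise. So $\det b_0$ is a non-zero polynomial in the free parameters, and the exceptions lie in a closed set of Lebesgue measure zero.

**Remark 2.** The WHF enters only through Lemma 2. For any $b$ satisfying (M1)–(M3), with arbitrary partial indices and no normalisation, the proof of Theorem 1 remains valid if (3) is replaced by $\tilde a=a$ and $\tilde b\tilde B\tilde\Sigma=bB\Sigma Q$.

**Remark 3.** If some shocks are Gaussian, the proof of Proposition 1 still shows that $U_{h,ij}\in\{0,\pm1\}$ for every non-Gaussian shock $j$. By (5) and $k=\tilde kU$, column $j$ of $k$ is then $\pm z^h$ times a column of $\tilde k$. The response to each non-Gaussian shock is thus identified up to sign, label and date, whatever the laws of the other shocks.

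## 4 Conclusion

The shocks of two observationally equivalent SVARMA systems are linear combinations of each other. The sum of their distances (1) from the Gaussian law cannot increase in either direction, so no non-Gaussian shock can be mixed with another shock or with its own leads and lags. Elementary polynomial algebra then identifies the AR polynomial, the Wiener-Hopf factors and the shock transmission matrix up to signed permutation, except where delayed shocks can be re-dated within the model. We have not revisited the likelihood theory of Funovits (2020). Example 1 shows that a global consistency result for the parameters has to exclude these exceptional systems or fix the dates of their shocks.
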